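# The Average-Case Complexity of User Preference Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A relevance feedback system holds its collection before any user arrives, and it decides which documents she judges. We ask how many corrections it needs, on average over linear preferences, to classify all $N$ documents. The halving algorithm needs $O(\log N)$ in fixed dimension, and $O(\log\log N)$ suffice for documents drawn uniformly from a sphere. It is shown here that for arbitrary collections in general position the answer is $(\log N)^{1/2+o(1)}$. A multiplicative algorithm is designed that makes $O(\sqrt{\log N\log\log N})$ expected mistakes on every such collection, with no margin assumption. Its bound is polynomial in the number of terms that matter to the user and nearly logarithmic in the vocabulary size. It is also shown that some collections force $\Omega(\sqrt{\log N})$ expected mistakes on every algorithm, even with three index terms. The upper bound extends to learning complete rankings.

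## 1 Introduction

Suppose that $N$ documents are indexed by $n$ terms, and that a user separates relevant from irrelevant documents by a linear classifier involving $m$ of the terms. A retrieval system guesses her judgments and improves whenever she corrects it. Since her patience is limited, the basic question is how many corrections are needed.

Multiplicative query updating, which goes back to algorithm Winnow [Littlestone, (1988)], was applied to this question in [Chen, (2004)]. That work gives an $O(m\log n)$ mistake bound for classifiers with non-negative coefficients and zero threshold, which are disjunctions of terms. It points out that real users judge the documents the system puts before them, and it closes by asking for an average-case analysis of its algorithms. We study the average case for the best possible algorithm, with arbitrary real coefficients.

The model in which the learner chooses the order of its predictions and pays for its mistakes is called *self-directed learning* [Goldman *et al.*, (1993); Goldman and Sloan, (1994); Devulapalli and Hanneke, (2024)]. The halving algorithm makes $O(m\log(nN))$ mistakes in any order; Bayesian bounds of this kind appear in [Haussler *et al.*, (1994)]. The closest earlier work is [Diakonikolas *et al.*, (2023)]. For $m=n$, it classifies $N$ uniformly random points on a sphere with $O(m\log\log N)$ mistakes, and 99% of an arbitrary collection with a number of mistakes polynomial in $m$. To our knowledge, no bound below $\log N$ was known for classifying the whole of an arbitrary collection, even on average.

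We keep the collection arbitrary and average over its distinct linear classifications. This is the classical average of [Cover, (1965)], also used for active learning and teaching in [Jamieson and Nowak, (2011); Kumar *et al.*, (2020)]. A method that pays for every judgment needs $\Omega(\log N)$ of them, by counting.

This paper has two main results. First, on every collection in general position, the multiplicative profile search algorithm MP makes at most
$$m^{O(1)}\left(\sqrt{\ell\log N}+\ell\log n\right),\qquad \ell=\log\log(nN),$$
expected mistakes. Second, for each fixed $m\ge3$ and all large $N$, there is a collection in general position on which every algorithm makes at least $\frac1{60}\sqrt{\log N}$ expected mistakes. Thus the logarithmic rate can always be beaten on average, while the doubly logarithmic rate of random collections is in general out of reach.

The square root has the following source. A classification is essentially determined by $m-1$ *pivot* documents on its boundary. For fixed $m$, we divide the collection into $2^{O(b)}$ classes. A system that knew the classes of the pivots could enlarge its classified sample by a factor $2^b$ with $O(1)$ mistakes. Algorithm MP guesses the classes from a multiplicatively updated distribution. We prove that even a wrong guess works until its weight halves, and that $O(b)$ guesses lose half their weight on average. Balancing $(\log N)/b$ against $b$ gives the exponent $1/2$.

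Section 2 presents the model and three geometric tools. Section 3 designs and analyzes algorithm MP. Section 4 proves the lower bound. Section 5 applies the algorithm to preference relations, and Section 6 lists open problems.

## 2 Vector Space and Random Users

Let $\mathcal D$ be a list of $N$ vectors in $\mathbb R^n$. Let $3\le m\le\min(n,N)$ and put $d=m-1$. We write $\log$ for the logarithm to base 2.

For a set $S$ of $m$ terms, $\mathbb R^S$ is the space of query vectors supported on $S$. A query $q$ is *consistent* with a judgment $c(x)\in\{-1,1\}$ if $c(x)\,q\cdot x>0$. A set of judgments is *realizable on $S$* if some $q\in\mathbb R^S$ is consistent with all of them. A threshold can be represented by a constant term. A *user* is a pair $(S,c)$, where $c$ is a classification of $\mathcal D$ realizable on $S$.

The system knows $\mathcal D$ and a prior distribution on users. It repeatedly selects an unjudged document, predicts its label and receives the judgment, until every document is classified. Its cost is the number of wrong predictions. Equivalently, each feedback iteration presents an ordered list of predictions, and the user reports the first error.

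**Definition 2.1.** *A prior is $\kappa$-spread, where $\kappa\ge1$, if $\Pr[c\mid S]\le\kappa N^{-d}$ for every user $(S,c)$. The distribution of $S$ is unrestricted.*

The collection is in *general position* if every $m\times m$ minor of its document-term matrix is non-zero. In that case exactly $2\sum_{i\le d}\binom{N-1}{i}\ge2\binom Nd$ classifications are realizable on each $S$ [Cover, (1965)]. The *uniform prior* on users is therefore $d^d$-spread. We also use the standard bound that $u\ge1$ hyperplanes through the origin cut $\mathbb R^j$ into at most $2u^{j-1}$ cells.

Fix a consistent query for each user. There are finitely many users, so these queries stay consistent under a small perturbation of the documents. In proving an upper bound for a $\kappa$-spread prior, we may therefore assume general position.

For fixed $S$, restrict the documents to $S$. A non-zero vector $x$ defines a great sphere $x^\perp$ on the unit sphere of $\mathbb R^S$. The classifications are the open cells of the arrangement of document spheres. Choose one vertex of each cell. The $d$ documents through that vertex, in a fixed order, are the *pivots* of the classification. A vertex touches $2^d$ cells, so a given $d$-tuple is the pivot tuple of at most $2^m$ classifications.

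For $U\subseteq\mathcal D$, let $Q(c,U)$ be the closed cell of the arrangement of $U$ that contains the cell of $c$. The first tool combines the zone induction of [Edelsbrunner *et al.*, (1993)] with the sampling argument of [Clarkson and Shor, (1989)]. We give the proof to keep track of the dimension.

**Lemma 2.2.** *Let $U$ contain each document $x$ independently with probability $\pi_x$, where $\sum_x\pi_x\le M$. Put $z=4^m(1+\ln N)^m$. For every non-zero $h\in\mathbb R^S$,*
$$\sum_c\Big(\prod_{x\text{ a pivot of }c}\pi_x\Big)\Pr[h^\perp\text{ meets }Q(c,U)]\le zM^{d-1}.$$

**Proof.** The *zone* of $h$ consists of the closed cells meeting $h^\perp$. We first show that in an arrangement of $u\le N$ document spheres, the zone has at most
$$2^{d+2}(1+\ln N)^{d-1}\binom{u}{d-1}\tag{1}$$
vertices. This is clear for $u\le d$.

Suppose first that $h$ is generic. For $u\ge j+1$ great spheres in general position on a $j$-dimensional sphere, let $e_j(u)\binom u{j-1}$ be the maximum number of pairs consisting of a zone cell and one of its edges. Then $e_1(u)\le2$ and $e_j(j+1)\le2^{j+1}$. Each cell has $2/j$ times as many vertices as edges.

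For $j\ge2$ and $u\ge j+2$, remove one sphere and reinsert it, counting only pairs whose edge does not lie on it. An old pair becomes two only if the sphere cuts the edge and both halves of the cell meet $h^\perp$. By convexity, the section of the cell then meets $h^\perp$. This yields a distinct pair of a zone cell and a vertex in the arrangement induced on the reinserted sphere. Each edge lies on $j-1$ spheres. Summing over the removed sphere and normalizing gives
$$e_j(u)\le e_j(u-1)+\frac{2e_{j-1}(u-1)}{u-j+1}.$$
By induction, $e_j(u)\le2^{j+1}(1+\ln N)^{j-1}$, which gives half the bound (1). For arbitrary $h$ and a small generic vector $v$, each cell in the zone of $h$ is in the zone of $h+v$ or of $h-v$. This proves (1).

Now fix $c$ with pivot set $P$. If $h^\perp$ meets $Q(c,U)$, then it meets $Q(c,U\setminus P)$. The latter event is independent of $P\subseteq U$. When both occur, the pivots cut $Q(c,U\setminus P)$ into closed cells that all contain the chosen vertex of $c$. That vertex is thus in the zone of $h$ in the arrangement of $U$. Each vertex is chosen at most $2^d$ times, and $\mathbb E\binom{|U|}{d-1}\le M^{d-1}$. The lemma follows from (1). □

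The second tool is a cutting obtained by the method of [Clarkson, (1987)]. A query *splits* a set of vectors if it is positive on one of them and negative on another.

**Lemma 2.3.** *For each $S$ and $0<\theta\le1/2$, the collection has a partition into at most $r$ classes, with $\log r=O(m^2\log(m/\theta))$, such that the following holds. Each class lies in a cone with at most $m$ non-zero generators, and, given $S$, the user's query splits these generators with probability at most $\theta$.*

**Proof.** Draw $u$ independent users given $S$. The hyperplanes normal to their queries, together with the coordinate hyperplanes, cut $\mathbb R^S$ into pointed cones. By Carathéodory's theorem, each document lies in the cone generated by at most $m$ extreme rays of one of them. No sampled query splits these rays. Assign the documents to classes according to their sets of rays.

A ray is described by $d$ hyperplanes and a sign. Hence there are at most $r=(2(u+m)^d)^m$ descriptions of sets of rays, each involving at most $m^2$ samples. The probability that some described set has splitting probability above $\theta$, yet is split by no sample, is at most $r(1-\theta)^{u-m^2}$. This is less than 1 for a suitable $u=O(m^2\theta^{-1}\log(m/\theta))$. □

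Let $K$ be an open cell of any subcollection. Two documents *cross in $K$* if their spheres have a common point in $K$. The third tool is an instance of the one-mistake bound for classes of VC dimension one [Devulapalli and Hanneke, (2024)].

**Lemma 2.4.** *If no two documents of $U$ cross in $K$, there is a procedure, called a sweep, that classifies $U$ with at most one mistake whenever some query in $K$ is consistent with the judgments on $U$.*

**Proof.** If $K$ is the whole sphere, then $|U|\le1$. Otherwise choose a generic $q_0\in K$, and let $K_x$ be the part of $K$ on the opposite side of $x^\perp$ from $q_0$. Any two sets $K_x,K_y$ are nested or disjoint. If they were not, the image of the cone over $K$ under $q\mapsto(q\cdot x,q\cdot y)$ would be an open convex set meeting all four quadrants. It would contain the origin, so $x$ and $y$ would cross.

Order $U$ so that $x$ precedes $y$ whenever $K_x\subsetneq K_y$, and predict with $q_0$. A first mistake at $x$ places the user's query in $K_x$. Each later $K_y$ contains $K_x$ or is disjoint from it, so all later labels are determined. □

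## 3 Multiplicative Profile Search Algorithm

Fix a $\kappa$-spread prior and set
$$L=\lceil\log N\rceil,\qquad g=m\log(nN),\qquad \eta=g^{-4},\qquad \Lambda=\lceil m\log\kappa+m^2\log g\rceil.$$
There are at most $2^g$ users. Let $C_1,C_2,C_3$ be absolute integer constants, each sufficiently large relative to the preceding ones, and put
$$s_t=2^{t+C_1\Lambda},\quad \Delta=C_2\Lambda,\quad b=\Delta+\left\lceil\sqrt{L/(m^3\Lambda)}\right\rceil,\quad k_0=3b,\quad k_1=L-C_3m^2b.$$
We write $x\lesssim y$ for $x\le2^{C\Lambda}y$, where $C$ is an absolute constant independent of $C_1,C_2,C_3$.

**Levels.** Draw nested samples $R_0\subseteq\dots\subseteq R_L=\mathcal D$, independently across documents, so that a document lies in $R_k$ with probability $p_k=2^{k-L}$. The *master order* lists $R_0$, then $R_1\setminus R_0$, and so on. The *majority rule* predicts the more probable label of a document, given the judgments that precede it in the master order. A document that has already been judged is never shown again; its judgment is recalled at no cost.

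Let $\mathcal F_k$ consist of all the sets $R_0,\dots,R_L$ and the judgments on $R_k$. For any $S$, let $K_k^S$ be the set of unit queries on $S$ consistent with these judgments. Let $X_k^S$ be the set of documents whose spheres meet the closure of $K_k^S$.

**Profiles.** For each $S$, fix a partition from Lemma 2.3 with $\theta=2^{-k_0}$. The *profile* of a user is $\alpha=(S,A_1,\dots,A_d)$, where $A_j$ is the class of her $j$-th pivot. Its weight at level $k$ is $W_k(\alpha)=\Pr[\alpha\mid\mathcal F_k]$. The weights obey the multiplicative rule
$$W_{k+1}(\alpha)\ \propto\ W_k(\alpha)\,\Pr[\text{observed judgments on }R_{k+1}\mid\alpha,\mathcal F_k].$$

**Probes.** The *probe sets* of a profile $(S,A_1,\dots,A_d)$ at level $k$ are nested random sets $\emptyset=U_0\subseteq\dots\subseteq U_b$. For $t\ge1$, each $x\in A_j\cap X_k^S$ lies in $U_t$ with probability $\min(1,s_t/|A_j\cap X_k^S|)$, independently across documents. No other document is included.

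Suppose that no set $U_b\cap A_j$ contains a pair crossing in $K_k^S$. The procedure Test$(t)$ sweeps the sets $U_t\cap A_j$ and gives up at a second mistake within any one of them. It *passes* if it finishes and the judgments on $R_k\cup U_t$ are realizable on $S$. By Lemma 2.4 it passes exactly when those judgments are realizable on $S$. It costs at most $2d$ mistakes, and a pass at $t$ implies a pass at every smaller index.

**Algorithm MP:**

(i) *Inputs:* the collection and the prior.

(ii) If $k_0\ge k_1$, go to (iv). Otherwise classify $R_{k_0}$ by the majority rule and set $k=k_0$.

(iii) While $k<k_1$, perform the following *trial*.

- (a) Draw a profile $\alpha'=(S',A'_1,\dots,A'_d)$ from $W_k$, and draw its probe sets.
- (b) If some $U_b\cap A'_j$ contains a pair crossing in $K_k^{S'}$, set $t^*=0$. Otherwise find the largest passing index $t^*$ by running Test$(b)$ and, if it fails, using binary search.
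- (c) Choose $\hat q\in K_k^{S'}$ consistent with the judgments on $U_{t^*}$.
- (d) Continue along the master order. Predict with $\hat q$ until it errs once, and with the majority rule afterwards. Stop on completing the first level $\sigma$ with $\sigma=k+b$ or $W_\sigma(\alpha')<W_k(\alpha')/2$. Set $k=\sigma$.

(iv) Classify the remaining documents by the majority rule.

For the analysis, imagine that step (a) is carried out at every level $k_0\le k<k_1$, whether or not a trial starts there. Unprimed profiles refer to the actual user, except when they are summed over. Put $\xi_k=N2^{-k}$. Let $\mu_k^S$ be the prior probability, given $S$, of the observed judgments on $R_k$.

**Definition 3.1.** *A set $S$ is regular at level $k$ if*
$$|R_k|\le2^k/\eta,\qquad |X_k^S|\le(2^d\kappa z/\eta)\,\xi_k,\qquad \mu_k^S\ge\tfrac12\eta^m2^{-dk}.$$

The choice of $\Lambda$ ensures that $(2^d\kappa z/\eta)^d\lesssim1$.

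**Lemma 3.2.** *At each level $k$, the user's set is regular with probability at least $1-3\eta$. If $S$ is regular at level $k$, then for every classification $c$, index $j$ and class $A$,*
$$\mu_k^S\lesssim2^{-dk},\qquad \Pr[c\mid S,\mathcal F_k]\lesssim\xi_k^{-d},\qquad \Pr[A_j=A\mid S,\mathcal F_k]\lesssim\frac{|A\cap X_k^S|}{\xi_k}.\tag{2}$$

**Proof.** We have $2^{k-1}\le p_kN\le2^k$. Lemma 2.2, applied to $R_k$, gives for every non-zero $h$
$$\Pr\big[h^\perp\text{ meets }\overline{K_k^S}\ \big|\ S\big]\le\kappa(p_kN)^{-d}z\,2^{k(d-1)}\le2^d\kappa z\,2^{-k}.\tag{3}$$
By Markov's inequality, each of the first two conditions fails with probability at most $\eta$. When the first holds, $R_k$ has at most $2(2^k/\eta)^d$ cells, so those violating the third have total probability at most $\eta$.

Every classification consistent with the judgments on $R_k$ has all its pivots in $X_k^S$. Hence $\mu_k^S\le2^m|X_k^S|^d\kappa N^{-d}$, which gives the first bound in (2). The second follows from $\Pr[c\mid S,\mathcal F_k]\le\kappa N^{-d}/\mu_k^S$. For the third, sum the second over at most $2^m|A\cap X_k^S|\,|X_k^S|^{d-1}$ classifications. □

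The next lemma shows that a single partition, fixed in advance, permits sweeps at every later level.

**Lemma 3.3.** *Let $k_0\le k<k_1$. With probability $1-O(\eta)$, no set $U_b\cap A'_j$ contains a pair crossing in $K_k^{S'}$.*

**Proof.** The pairs $(\mathcal F_k,\alpha')$ and $(\mathcal F_k,\alpha)$ have the same distribution, so we may use the actual profile. Condition on $S$. For a class $A$, let $a_A=|A\cap X_k^S|$, and let $e_A$ count the pairs in $A$ that cross in $K_k^S$. Let $I$ be the indicator of regularity at level $k$.

The spheres of a fixed pair intersect in the unit sphere of a $(d-1)$-dimensional subspace. If $|R_k|\le2^k/\eta$, this intersection meets at most $2(2^k/\eta)^{d-2}$ open cells of $R_k$. Each regular cell has probability $\lesssim2^{-dk}$. Therefore
$$\mathbb E[Ie_A]\lesssim|A|^2\,4^{-k}.$$

Suppose that $a_A>0$, and consider the generators of the cone containing $A$. Either the sphere of some generator meets $\overline{K_k^S}$, or every generator has a constant non-zero sign there. In the latter case both signs occur, and the user's query splits the generators. By (3) and Lemma 2.3, $\Pr[a_A>0]\lesssim2^{-k}+\theta\le2\theta$. Since $e_A>0$ implies $a_A>0$, the Cauchy–Schwarz inequality gives
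$$\mathbb E[I\sqrt{e_A}]\lesssim|A|\,2^{-k}\sqrt\theta.$$

Given $\mathcal F_k$ and $A_j=A$, the set $U_b\cap A$ contains a crossing pair with probability at most $\min(1,e_As_b^2/a_A^2)\le s_b\sqrt{e_A}/a_A$. By (2), the probability of regularity together with a crossing pair is thus
$$\lesssim\frac{s_b}{\xi_k}\sum_A\mathbb E[I\sqrt{e_A}]\lesssim s_b\sqrt\theta=2^{C_1\Lambda-b/2}.$$
For large $C_2$ this probability is at most $\eta$. □

**Lemma 3.4.** *Let $k_0\le k<k_1$ and $1\le t\le b$, and draw $U_t$ for the user's actual profile. With probability $1-O(\eta)$, every query in $K_k^S$ consistent with the judgments on $U_t$ is consistent with those on $R_{k+t}$.*

**Proof.** Condition on $S$, on $R_k$ and on its judgments, and assume regularity. Write $X=X_k^S$ and $a_j=|A_j\cap X|$. By (2), some $a_j$ is smaller than $s_t$ with probability $\lesssim rs_t/\xi_k$. Since $\log r=O(m^2b)$ and $k<k_1$, this probability is at most $\eta$ for large $C_3$.

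Consider a profile with all $a_j\ge s_t$. Then $\mathbb E|U_t|\le ds_t$, and the $j$-th pivot of each consistent classification with this profile enters $U_t$ with probability $s_t/a_j$. For any document $h$, Lemma 2.2 gives
$$\sum_c\Pr[h^\perp\text{ meets }Q(c,U_t)]\le z(ds_t)^{d-1}\prod_j\frac{a_j}{s_t}\lesssim\frac{a_1\cdots a_d}{s_t},$$
where the sum runs over those classifications. Summed over profiles, the products $a_1\cdots a_d$ total at most $|X|^d\lesssim\xi_k^d$. By (2), the probability that all $a_j\ge s_t$ and that $h^\perp$ meets $Q(c,U_t)$ is therefore $\lesssim1/s_t$.

The set $Y=X\cap(R_{k+t}\setminus R_k)$ is conditionally independent of $c$ and $U_t$, and $\mathbb E|Y|\le p_{k+t}|X|\lesssim2^t$. Because $2^t/s_t=2^{-C_1\Lambda}$, a union bound shows that, except with probability $O(\eta)$, no sphere of $Y$ meets $Q(c,U_t)$. The judgments on $U_t$ then determine the labels of $Y$, and those on $R_k$ determine the rest of $R_{k+t}$. □

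We now show that a guessed profile works as well as the actual one for as long as it keeps half its weight.

**Lemma 3.5.** *Let $k_0\le k<k_1$, $1\le t\le b$ and $k'=k+t+\Delta$, and draw $U_t$ for $\alpha'$. Except with probability $O(\eta)$, the following holds. If $W_{k'}(\alpha')\ge W_k(\alpha')/2$, then the judgments on $R_k\cup U_t$ are realizable on $S'$, and every query on $S'$ consistent with them is consistent with the judgments on $R_{k+t}$.*

**Proof.** Let $E$ be the event $W_{k'}(\alpha')\ge W_k(\alpha')/2$. Given $\mathcal F_{k'}$, the drawn profile has distribution $W_k$ and the actual profile has distribution $W_{k'}$. Thus, for every non-negative function $f$,
$$\mathbb E[\mathbf 1_E\,f(\alpha',\mathcal F_{k'})]\le2\,\mathbb E f(\alpha,\mathcal F_{k'}).\tag{4}$$
By Lemma 3.2 and (4), we may discard an event of probability $O(\eta)$ and assume that, on $E$, the set $S'$ is regular at both $k$ and $k'$.

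A union bound over the users shows that, except with probability $\eta$, every realizable classification agreeing with $c$ on $R_{k'}$ differs from $c$ on at most $(g+\ln(1/\eta))/p_{k'}\lesssim\xi_{k'}$ documents. Assume this too. Let $Z$ be the set of documents on which some query of $K_{k'}^{S'}$ is inconsistent with $c$. These queries all agree outside $X_{k'}^{S'}$, so $|Z|\lesssim\xi_{k'}$.

Condition on the user, the samples $R_0,\dots,R_L$ and $S'$. This fixes $Z$, while the classes of $\alpha'$ still have distribution $\Pr[\,\cdot\mid S',\mathcal F_k]$. By (2), any given document lies in $U_t$ with probability $\lesssim s_t/\xi_k$. So $U_t$ meets $Z$ with probability
$$\lesssim s_t\xi_{k'}/\xi_k=2^{(C_1-C_2)\Lambda},$$
and this probability is at most $\eta$ for large $C_2$. When $U_t$ misses $Z$, every query of the non-empty set $K_{k'}^{S'}$ is consistent with the judgments on $R_k\cup U_t$. This proves realizability.

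Finally, for a profile with term set $T$ and probe set $U_t$, consider the following event: all queries in $K_{k'}^T$ give $U_t$ the same non-zero signs, but some query in $K_k^T$ with those signs on $U_t$ is inconsistent with a judgment on $R_{k+t}$. Its probability over $U_t$ is a function $f$ of the profile and $\mathcal F_{k'}$. For the actual profile the common signs are the user's judgments, so $\mathbb Ef(\alpha,\mathcal F_{k'})=O(\eta)$ by Lemma 3.4. By (4), the event occurs for $\alpha'$ together with $E$ with probability $O(\eta)$. This proves the second assertion. □

For a trial starting at $k$, let $\tau(\alpha)$ be the first level $j>k$ with $W_j(\alpha)<W_k(\alpha)/2$, or $\infty$ if there is none. The trial is *stable* if $\tau(\alpha')>k+b+\Delta$. Drawing a guess from the posterior is due to [Thompson, (1933)], and charging its failures to entropy is in the spirit of [Russo and Van Roy, (2016)].

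**Lemma 3.6.** *The expected number of unstable trials is $O(m\log n+m^3b)$.*

**Proof.** Let $H_j$ be the entropy of $W_j$ in nats, and let $\delta_j=H_j-\mathbb E[H_{j+1}\mid\mathcal F_j]\ge0$. There are at most $n^mr^d$ profiles, so
$$\mathbb E\sum_j\delta_j\le\ln(n^mr^d)=O(m\log n+m^3b).$$

Condition on $\mathcal F_k$ and on a trial starting at $k$. The starting levels depend only on the weights and the earlier drawn profiles, so this reveals nothing further about the user. For each profile $\alpha$ of positive weight, $M_j(\alpha)=W_j(\alpha)/W_k(\alpha)$ is a martingale for $j\ge k$. Put $\rho=\min(\tau(\alpha'),k+b+\Delta)$ and $\phi(x)=x\ln x-x+1$. Optional stopping gives
$$\mathbb E\sum_{j=k}^{\rho-1}\delta_j=H_k-\mathbb EH_\rho=\sum_\alpha W_k(\alpha)\,\mathbb E\phi(M_\rho(\alpha)).$$
The process $\phi(M_j(\alpha))$ is a non-negative submartingale. Stopping it at $\min(\rho,\tau(\alpha))$ shows that the right side is at least $\phi(1/2)\Pr[\tau(\alpha'')\le\rho]$, where $\alpha''$ is another independent draw from $W_k$. By symmetry between $\alpha'$ and $\alpha''$, this probability is at least half the probability that the trial is unstable.

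The window $[k,\rho)$ extends past the trial only when the trial has length $b$, and then by at most $\Delta\le b$ levels. Each $j$ therefore lies in at most two windows. Summing over trials proves the lemma. □

**Theorem 3.7.** *For every collection and every $\kappa$-spread prior, the expected number of mistakes of algorithm MP is*
$$O\!\left(m^{5/2}\sqrt{\Lambda\log N}+m^2\Lambda\log n+m^4\Lambda^2\right).$$
*In particular, for the uniform prior on any collection in general position, it is at most $m^{O(1)}(\sqrt{\ell\log N}+\ell\log n)$, where $\ell=\log\log(nN)$.*

**Proof.** Each mistake of the majority rule at least halves the prior probability of the judgments seen along the master order. If $k_0\ge k_1$, the expected cost is thus at most $g=O(m\log n+m^3b)$, which is within the bound. Assume $k_0<k_1$.

Let $G$ be the event that:

- the conclusions of Lemmas 3.3 and 3.5 hold for all $k$ and $t$;
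- the user's set $S$ is regular at every level;
- $\Pr[S\mid\mathcal F_{j'}]\ge\eta\Pr[S\mid\mathcal F_j]$ for all $j<j'$.

Conditioning on $\mathcal F_{j'}$ shows that each inequality in the last item fails with probability at most $\eta$. Hence $G$ fails with probability $p=O(L^2\eta)=O(g^{-2})$. In any run, the tests and the queries $\hat q$ cost $O(Lm\log b)=O(g\Lambda)$ mistakes, and the majority rule costs at most $\log(1/\Pr[S,c])$. The complement of $G$ therefore contributes $O(pg\Lambda)+p(g+\log(1/p))=O(\Lambda)$ to the expectation.

Assume $G$, and let $V$ be the number of unstable trials. In a stable trial, Test$(b)$ passes and $\hat q$ is correct through level $k+b$, by Lemma 3.5. There are at most $L/b$ such trials, and each costs $O(m)$ mistakes.

In an unstable trial, the tests and $\hat q$ cost $O(m\log b)=O(m\Lambda)$ mistakes. Put $t=\tau(\alpha')-1-\Delta-k$. If $t\ge1$, Lemma 3.5 shows that $t^*\ge t$ and that $\hat q$ is correct through level $k+t$. If $t\le0$, the trial has at most $\Delta+1$ levels. In both cases the majority rule is used only within the last $\Delta+1$ levels of the trial.

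The majority rule is thus confined to $V+2$ disjoint stretches of levels, including the initial and final ones, of total length $O(V\Lambda+m^2b)$. Introduce a level $-1$ with no judgments. By Bayes' rule, the judgments on $R_j$ have prior probability $\Pr[S]\,\mu_j^S/\Pr[S\mid\mathcal F_j]$. A stretch $(j,j']$ therefore costs at most
$$\log\frac{\mu_j^S}{\mu_{j'}^S}+\log\frac{\Pr[S\mid\mathcal F_{j'}]}{\Pr[S\mid\mathcal F_j]}.$$
By regularity and (2), the first term is at most $d(j'-j)+O(\Lambda)$. The second terms telescope, with a loss of at most $\log(1/\eta)$ between consecutive stretches. Their sum is at most $\log(1/\Pr[S])+O((V+1)\Lambda)$, and $\mathbb E\log(1/\Pr[S])\le m\log n$.

By Lemma 3.6, the expected total is
$$O\big(mL/b+m\Lambda(m\log n+m^3b)\big).$$
Substituting $b$ gives the first bound. For the uniform prior, $\Lambda=O(m^2\log g)$, and $\ell^2=O(\sqrt{\ell\log N}+\ell\log n)$ gives the second. □

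## 4 A Lower Bound for All Algorithms

Fix $m\ge3$. In this section the implicit constants may depend on $m$, and $N$ tends to infinity. The collection will consist of many groups, each of which can be swept with one mistake. Every group has gaps at all scales, so a sweep rarely reveals much.

Let $J$ be the largest integer with $8J^2+J\le\log N$, and put
$$B=4^J,\qquad M=B^4,\qquad T=\lfloor J/10\rfloor,\qquad \gamma=M^{1-J}.$$
For $1\le i\le B$, let $a_i=(1,i/B,\dots,(i/B)^{d-1})\in\mathbb R^d$. Independently for each $i$, start from $[0,1]$ and repeat the following for $J$ generations: divide each kept interval into $M$ equal parts, and keep a uniformly random half of the parts. In total there are $N_0=B(M/2)^J=2^{8J^2+J}\le N$ final intervals.

Distribute $N$ documents among the final intervals, with at most $2N/N_0$ in each. A document of group $i$ whose interval has midpoint $y$ is the vector $(a_i,-y)\in\mathbb R^m$. Its *margin* at $w\in\mathbb R^d$ is $a_i\cdot w-y$. We will perturb the vectors later; margins always refer to the unperturbed ones.

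A labeling is *close to $w$* if it agrees with the sign of every margin of absolute value greater than $\gamma$. Fix a deterministic algorithm, extended arbitrarily to all sequences of answers. Call $w$ *fast* if some margin at $w$ has absolute value at most $\gamma$, and the algorithm makes fewer than $T$ mistakes on some labeling close to $w$.

**Lemma 4.1.** *For a fixed positive integer $C$, the fast points of $[-C,C]^d$ have volume $o(1)$, uniformly over the algorithm and the kept intervals.*

**Proof.** A *cube of depth $j$* is a grid cube of side $M^{-j}$. A document is *decided* on a cube if its margin has absolute value greater than $\gamma$ throughout the cube. A cube is *$u$-settled* if the algorithm, answered by the signs of the margins, shows only decided documents up to and including its $u$-th mistake, or until it finishes. Every cube is $0$-settled, and a $T$-settled cube contains no fast point.

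Take a $u$-settled cube of depth $j\le J-2$. List the predictions that the algorithm would make after its $u$-th mistake if it made no further mistake. For a group $i$, a sign $\sigma$ and $v\in\mathbb R$, let $f_{i,\sigma}(v)$ be the first position in the list of a document of group $i$ that is predicted $\sigma$ and has $\sigma(v-y)\le0$. If there is none, use a value beyond the end of the list, different for each $(i,\sigma)$. These functions are monotone, and no two of them share a value.

Put $\varepsilon=2dM^{-j-1}$. Let $I_{i,\sigma}(w)$ be the closed interval with endpoints $f_{i,\sigma}(a_i\cdot w\pm\varepsilon)$. Call $w$ *tied* if two of these intervals from different groups overlap.

For $i\ne i'$ and signs $\sigma,\sigma'$, linear interpolation gives a vector $e$ with $a_i\cdot e=\sigma$, $a_{i'}\cdot e=-\sigma'$ and $\|e\|_1\le5B$. Along a line $w+se$, the function $f_{i,\sigma}$ is non-decreasing and $f_{i',\sigma'}$ is non-increasing. If their intervals overlap at $s$, the first function exceeds the second at $s+\varepsilon$, so the intervals are disjoint beyond $s+2\varepsilon$. The overlap therefore occupies a fraction at most $2\varepsilon\|e\|_1M^j=O(B/M)$ of the cube. Summing over pairs, the tied points occupy a fraction $O(1/B)$.

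Let $Q$ be a subcube of depth $j+1$ containing an untied point $w_0$. Choose $(i,\sigma)$ whose interval at $w_0$ has the smallest left endpoint, and let $p$ be its right endpoint. The intervals of all other groups lie beyond $p$. Hence each document of another group at a position up to $p$ has a margin at $w_0$ of the predicted sign and of absolute value greater than $\varepsilon$. Margins vary by at most $\varepsilon/2$ on $Q$, and $\varepsilon/2>\gamma$. These documents are thus decided on $Q$ and correctly predicted.

Throughout $Q$ we also have $f_{i,\sigma}(a_i\cdot w)\le p$. So, on any subcube of $Q$ where all of group $i$ is decided, the algorithm errs or finishes by position $p$. Such a subcube is $(u+1)$-settled.

Let $w$ be uniform in $Q$, and let $t\ge0$ satisfy $j+2+t\le J-1$. If group $i$ is not decided on the cube of depth $j+2+t$ containing $w$, then $a_i\cdot w$ is within $dM^{-j-2-t}+\gamma\le M^{-j-1-t}$ of a kept interval of generation $j+1+t$. Given $w_2,\dots,w_d$, the number $a_i\cdot w$ is uniform on an interval of length $M^{-j-1}$. At most five intervals of generation $j+1$ are near enough to matter, and each has at most $(M/2)^t$ kept descendants. The event thus has probability at most $15\cdot2^{-t}$.

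Now follow the cubes containing a uniform point of $[-C,C]^d$. Apart from an event of probability $O(1/B)$ per step, the extra depth needed to settle one more mistake is conditionally dominated by a variable $D$ with $\Pr[D>6+t]=2^{-t}$ for $t\ge0$. Its mean is 8. A sum of $T$ independent copies is at most $0.9J$ with probability $1-o(1)$. Since $T/B=o(1)$, all but a fraction $o(1)$ of the points lie in $T$-settled cubes. □

**Theorem 4.2.** *Fix $m\ge3$. For all sufficiently large $N$ and all $n\ge m$, there is a collection of $N$ documents in $[0,1]^n$, in general position, on which every randomized algorithm makes at least $\frac1{60}\sqrt{\log N}$ expected mistakes under the uniform prior.*

**Proof.** Call an ordered $d$-tuple of documents *separated* if its values $i/B$ differ pairwise by at least $\delta$. Each group has at most $2N/B$ documents. We can therefore fix $\delta>0$, depending only on $d$, so that all but a fraction $2^{-d-2}$ of the tuples are separated.

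To a separated tuple with groups $i_1,\dots,i_d$ and final intervals $Y_1,\dots,Y_d$, assign the parallelepiped
$$P=\{w: a_{i_j}\cdot w\in Y_j\text{ for all }j\}.$$
Its Vandermonde matrix has bounded inverse and determinant of absolute value at most 1. So $P$ has diameter $O(M^{-J})=o(\gamma)$ and volume at least $M^{-dJ}$, and it lies in a fixed cube $[-C,C]^d$.

Let $\nu(w)$ count the groups $i$ for which $a_i\cdot w$ lies in a final interval. For almost every $w$, this is a sum of independent indicators with total mean at most $B2^{-J}=2^J$. Hence $\mathbb E(2^{-J}\nu(w))^{2d}=O(1)$. Fix the kept intervals so that
$$\int_{[-C,C]^d}(2^{1-J}\nu(w))^{2d}\,dw=O(1).\tag{5}$$

Perturb the documents into general position by a sufficiently small amount. The two vertices of a separated tuple then lie near the directions $\pm(w^*,1)$, where $w^*$ is the center of $P$. Every classification touching the first vertex is close to every $w\in P$. The same is true of the negative of every classification touching the second.

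Fix a deterministic algorithm, and call a classification *cheap* if it causes fewer than $T$ mistakes. Let $\Phi\subseteq[-C,C]^d$ consist of the points that are fast for this algorithm or for its version with all signs reversed. By Lemma 4.1, $\Phi$ has volume $o(1)$. If a vertex of a separated tuple touches a cheap classification, then $P\subseteq\Phi$.

Almost every $w$ lies in the parallelepipeds of at most $(2N\nu(w)/N_0)^d$ tuples. The fraction of ordered tuples that are separated and have $P\subseteq\Phi$ is therefore at most
$$\frac{M^{dJ}}{N^d}\int_\Phi\Big(\frac{2N\nu(w)}{N_0}\Big)^d dw=\int_\Phi(2^{1-J}\nu(w))^d\,dw=o(1),$$
by (5) and the Cauchy–Schwarz inequality.

For large $N$, then, at most a fraction $2^{-d-1}$ of the $2\binom Nd$ vertices touch a cheap classification. Each vertex touches $2^d$ classifications, each classification has a vertex, and there are at least $2\binom Nd$ classifications. So at most half of them are cheap, and the expected cost is at least $T/2\ge\frac1{60}\sqrt{\log N}$. Averaging over random bits covers randomized algorithms.

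Finally, define $n$ index terms as generic linear functionals on $\mathbb R^m$, each close to half the first coordinate. All term values lie in $[0,1]$, and any $m$ of the functionals form a basis. The resulting collection is in general position, and every $S$ realizes exactly the classifications considered above. □

## 5 Application to Preference Relations

A query $q$ that produces no ties ranks the collection by $x\prec x'\iff q\cdot x<q\cdot x'$. To learn this relation, the system chooses pairs of documents and predicts which one the user prefers. It pays for each misranked pair.

**Corollary 5.1.** *Let $N\ge2d$, and suppose that the queries on each set $S$ induce at least $N^{2d}/\kappa$ distinct rankings, where $\kappa\ge1$. Given $S$, let the user's ranking be uniform among them. Then her entire ranking can be learned with an expected number of mistakes satisfying the first bound of Theorem 3.7. For a generic collection, this number is at most $m^{O(1)}(\sqrt{\ell\log N}+\ell\log n)$.*

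**Proof.** Apply algorithm MP to the $\binom N2$ difference vectors. Rankings are classifications of these vectors, and the prior is $\kappa$-spread.

For a generic collection, the number of rankings on $S$ is $2\sum_{j=0}^dE_j$, where $E_j$ is the $j$-th elementary symmetric function of $2,3,\dots,N-1$ [Cover, (1967)]. This is at least $\binom{\lfloor N/2\rfloor}{d}(N/2)^d\ge(N^2/(8d))^d$, so we may take $\kappa=(8d)^d$. □

## 6 Concluding Remarks

For fixed $n\ge m\ge3$, the average number of corrections on the hardest collection in general position lies between $\Omega(\sqrt{\log N})$ and $O(\sqrt{\log N\log\log N})$. This determines the exponent of $\log N$. We have not closed the remaining factor $\sqrt{\log\log N}$, and we have not optimized the powers of $m$.

The results count corrections, and confirming a correct prediction is free. Algorithm MP enumerates the possible users, so it is not a practical search procedure. It remains open whether the same rate can be reached in time polynomial in $m$, $n$ and $N$. It is also open whether the rate holds on every collection for a Gaussian query vector, since the induced prior need not be $\kappa$-spread for small $\kappa$.
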